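# Attainable spectral radii of the preconditioned SOR iterative method for L-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** For L-matrices with nonnegative inverse and $0<w\le 1$, known comparison theorems show that the superdiagonal preconditioner accelerates the SOR method and that $w=1$ is the best parameter. We study what remains true for $w>1$. For any finite set of positive parameters we determine, up to closure and for matrices of unrestricted order, all values that the spectral radii of either the plain or the preconditioned method can take together. At a single $w>1$, the two radii can be placed independently near any numbers not below $w-1$, whatever the Gauss-Seidel radius in $(0,1)$. The two optimal radii are independent as well. We also prove a sharp lower bound for the radii in terms of the Gauss-Seidel radius, and construct matrices with SOR radius $w-1$ whose Gauss-Seidel radius is exponentially close to 1.

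**Key-Words:** Preconditioner; L-matrix; SOR method; Overrelaxation; Spectral radius; Polynomials with nonnegative coefficients

## 1 Introduction

Consider a linear system
$$Ax=b,\qquad A=I-L-U,$$
where $L\ge0$ and $U\ge0$ are strictly lower and strictly upper triangular and $A^{-1}\ge 0$. The SOR method with parameter $w>0$ has the iteration matrix
$$L_w=(I-wL)^{-1}[(1-w)I+wU],$$
and $w=1$ gives the Gauss-Seidel method.

Let $S$ be the first superdiagonal part of $U$, and fix $0<\theta\le1$. Split $\bar A=(I+\theta S)A=\bar D-\bar L-\bar U$ into its diagonal, lower and upper parts. The preconditioned SOR method has the iteration matrix
$$\bar L_w=(\bar D-w\bar L)^{-1}[(1-w)\bar D+w\bar U].$$

The choice $\theta=1$ is due to Gunawardena, Jain and Snyder [2], and comparison theorems for this and related preconditioners appear in [3-6]. Wu, Li and Huang [1], whose parameters $\alpha_i$ correspond to $1/\theta$, allow any nonempty set of superdiagonal entries to be nonzero, provided that $a_{1n}$ and all $a_{i+1,i}$ are nonzero. Their conclusions are
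$$\rho(\bar L_w)<\rho(L_w)\quad(0<w\le1),\qquad \rho(\bar L_1)<\rho(\bar L_w)\quad(0<w<1).\tag{1}$$

Less is known for $w>1$, where the iteration matrices need not be nonnegative. Kahan [7] proved that $\rho(L_w)\ge|w-1|$. Exact results are available for consistently ordered cyclic matrices [8, 10]. For symmetric irreducible $A$, Varga [9] proved that no parameter does better than Young's optimal value. Together with $\rho(L_1)\le\rho(L+U)$, this gives
$$\rho(L_w)\ge 1-\sqrt{8(1-\rho(L_1))}.\tag{2}$$

In this paper we assume neither symmetry nor a cyclic structure. Theorems 1 and 2 determine, up to closure and with the order unrestricted, the possible radii at any finite set of parameters. They show that (1) fails in the strongest way once $w>1$, even if $S$ has only one nonzero entry (Corollary 1). When each method uses its own best parameter, the preconditioner can turn a radius near 0 into one near 1, or the reverse (Corollary 2). Theorem 3 is the sharp lower bound that replaces Varga's. Theorem 4 shows that a Gauss-Seidel radius $1-\varepsilon$ is compatible with an SOR radius $w-1$ already in order $O(\log(1/\varepsilon))$, and that this order is optimal.

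The necessary conditions adapt the Perron root argument of [9]. The main work is their sufficiency. We encode a matrix by polynomials with nonnegative coefficients, a device familiar from the nonnegative inverse eigenvalue problem [11], and prove an approximation lemma for such polynomials on a union of complex lines. Its use of duality and Cauchy transforms is modelled on the one-variable theory of Nussbaum and Walsh [12].

## 2 Preliminaries

Inequalities between matrices are entrywise, and $\rho(\cdot)$ is the spectral radius. From now on $x$ and $y$ are complex scalars. We write $\mathcal P$ for the set of polynomials in $x,y$ with nonnegative coefficients, and $\|f\|_K=\sup_K|f|$. A bar always refers to the preconditioned method and never denotes conjugation.

**Definition 1** $\mathcal M$ is the class of L-matrices $A=I-L-U$, of all orders, with $A^{-1}\ge0$. $\mathcal M_0$ is the subclass in which $S\neq0$, $a_{1n}\ne0$ and $a_{i+1,i}\ne0$ for $1\le i<n$.

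Matrices in $\mathcal M$ have positive principal minors, so $a_{i,i+1}a_{i+1,i}<1$. Hence the matrices in $\mathcal M_0$ satisfy all the hypotheses of [1].

**Definition 2** A *profile* is a continuous function $r:[0,\infty)\to[0,\infty)$ with $r(1)<1$ such that either $r\equiv0$, or $u\mapsto\log r(e^u)$ is finite and convex with all slopes in $[0,1]$.

Taking a supporting line, we see that for each $t_0>0$ there are $c\ge0$ and $a\in[0,1]$ with
$$ct^a\le r(t)\quad(t>0),\qquad ct_0^a=r(t_0).\tag{3}$$

**Definition 3** For a profile $r$ and $w>0$, $J_r(w)$ is the set of numbers $\sigma\ge|w-1|$ such that
$$w\,r(t)\le t+w-1\quad\text{for all }t\ge\sigma,\tag{4}$$
$$w\,r(\sigma)\ge\sigma-|w-1|.\tag{5}$$

For $0<\gamma<1$ and $0\le a<1$ we also put
$$\beta_{\gamma,a}(w)=\sup\Big(\{|w-1|\}\cup\{t>0:\ w\gamma^{1-a}t^a>t+w-1\}\Big).$$

**Lemma 1** [13] (1) If $B\ge0$, then $\rho(B)$ is an eigenvalue of $B$, and $\rho(C)\le\rho(B)$ whenever $|C|\le B$.

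(2) A real matrix $A$ with nonpositive off-diagonal entries has a nonnegative inverse if and only if $Av>0$ for some $v>0$. For $A=I-L-U$ this is equivalent to $\rho(L+U)<1$.

**Lemma 2** [14] If $L,U\ge0$ and $\rho(L+U)>0$, then $\log\rho(e^uL+U)$ is a convex function of $u$.

The next lemma is a standard consequence of Runge's theorem.

**Lemma 3** [15] Let $X\subset\mathbb C$ be compact and symmetric about the real axis. Let $\tau_0$ be a real point in the unbounded component of $\mathbb C\setminus X$. Then there are real polynomials that equal 1 at $\tau_0$ and are arbitrarily small on $X$.

**Lemma 4** Let $r$ be a profile.

(1) For $0<w\le1$, $J_r(w)$ consists of one number, which is less than 1.

(2) If $\sigma\in J_r(w)$ and $|w-1|<t<\sigma$, then $w\,r(t)>t-|w-1|$.

(3) If $r(t)=\gamma^{1-a}t^a$ with $0<\gamma<1$ and $0\le a<1$, then $J_r(w)$ is a nonempty compact interval. Its left endpoint is $\beta_{\gamma,a}(w)$ and its right endpoint is at least $\gamma$. Moreover $J_r(1)=\{\gamma\}$.

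**Proof:** Put $\chi(t)=(w\,r(t)+|w-1|)/t$. For $\sigma>0$, condition (5) says that $\chi(\sigma)\ge1$. For $w\le 1$, condition (4) says that $\chi\le1$ beyond $\sigma$.

If $w\ne1$, then $\chi$ is strictly decreasing, which gives (2). If $w<1$, then also $\chi(1-w)\ge1>\chi(1)$, which gives (1).

If $w=1$, then $\chi$ is nonincreasing and $\chi(1)<1$. It cannot take the value 1 twice, since convexity would then force $\chi(1)\ge1$. Thus $J_r(1)$ consists of the root of $\chi=1$, or of 0 if there is no root. Statements (1) and (2) follow.

In (3), $\chi$ decreases strictly to 0 and $\chi(\gamma)=w+|w-1|/\gamma\ge1$. So $\chi=1$ has a unique root $\sigma^*\ge\gamma$, and $\sigma^*=\gamma$ if $w=1$. For $t\ge\sigma^*$ we have $w\,r(t)\le t-|w-1|\le t+w-1$. Hence $\beta_{\gamma,a}(w)\le\sigma^*$ and $J_r(w)=[\beta_{\gamma,a}(w),\sigma^*]$. □

## 3 The preconditioned SOR iterative method

Let $A\in\mathcal M$. The matrix
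$$\bar A=I-L-\theta SL-(U-\theta S)-\theta SU$$
has nonpositive off-diagonal entries, and $Av>0$ implies $\bar Av>0$. Hence $\bar D^{-1}\bar A\in\mathcal M$, and $\bar L_w$ is the SOR matrix of $\bar D^{-1}\bar A$.

Suppose that $S\ne0$ and $n\ge3$. Subtracting a small positive number from $a_{1n}$ and from every $a_{i+1,i}$ gives a matrix in $\mathcal M_0$ with the same $S$. Both spectral radii change arbitrarily little, uniformly for $w$ in a compact set. We call this *perturbing $A$ into $\mathcal M_0$*.

We shall use the identity
$$\det(\lambda I-L_w)=\det\big((\lambda+w-1)I-w(\lambda L+U)\big).\tag{6}$$
Taking $\lambda=0$ gives Kahan's bound $\rho(L_w)\ge|w-1|$. Put
$$z_w(\lambda)=\Big(\frac{w\lambda}{\lambda+w-1},\ \frac{w}{\lambda+w-1}\Big),\qquad z_w(\infty)=(w,0).$$
This maps the Riemann sphere without the point $1-w$ bijectively onto the line
$$V_w=\{(x,y)\in\mathbb C^2:\ \ell_w(x,y)=0\},\qquad \ell_w=x+(w-1)y-w.$$
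All these lines pass through $(1,1)$. On each of them we use the coordinate $\tau=x-y$. On $V_w$ we have $y=1-\tau/w$ and $\ell_v=(w-v)\tau/w$.

Given a set $W$ of $k+1$ positive parameters, let
$$V=\bigcup_{w\in W}V_w,\qquad Q_w=\prod_{v\in W\setminus\{w\}}\frac{w\,\ell_v}{w-v}.$$
Then $Q_w=\tau^k$ on $V_w$, and $Q_w=0$ on the other lines.

Two lemmas are needed. The first turns polynomials into matrices.

**Lemma 5** Let $g_0,g_1\in\mathcal P$ have degree at most $d$ in each variable, and put
$$G=xy(g_0+yg_1),\qquad \bar G=G+\theta xy(1-y)g_1.\tag{7}$$
If $G(1,1)<1$, there is a matrix $A(g_0,g_1)\in\mathcal M$ of order $n=3d+4$, whose only nonzero superdiagonal entry is $a_{12}$, such that for $w>0$ and $\lambda\ne1-w$,
$$\begin{aligned}\det(\lambda I-L_w)&=(\lambda+w-1)^n\,[1-G(z_w(\lambda))],\\ \det(\lambda I-\bar L_w)&=(\lambda+w-1)^n\,[1-\bar G(z_w(\lambda))].\end{aligned}\tag{8}$$

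**Proof:** Name the indices, in increasing order,
$$c_0,\ c_*,\ c_1,\dots,c_d,\ u_0,v_0,\ u_1,v_1,\dots,u_d,v_d.$$
We specify $L+U$ as a weighted directed graph, with arcs running from the row index to the column index.

- The arcs $c_0\to c_*$, $c_0\to u_0$ and $c_*\to v_0$ have weight 1.
- For $1\le j\le d$, the arcs $u_{j-1}\to u_j$, $v_{j-1}\to v_j$ and $c_j\to c_{j-1}$ have weight 1.
- For $0\le i,j\le d$, the weights of $u_j\to c_i$ and $v_j\to c_i$ are the coefficients of $x^iy^j$ in $g_0$ and $g_1$, respectively.

Only $c_0\to c_*$ lies on the first superdiagonal. Every cycle passes through $c_0$. Hence $\det(I-xL-yU)$ is 1 minus the sum of the cycle weights, where each descending arc carries a factor $x$ and each ascending arc a factor $y$. The cycle through $u_j\to c_i$ carries $x^{i+1}y^{j+1}$, and the cycle through $v_j\to c_i$ carries $x^{i+1}y^{j+2}$. Therefore
$$\det(I-xL-yU)=1-G.$$
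This is positive for $0\le x=y\le1$, so $\rho(L+U)<1$ and $A\in\mathcal M$.

The preconditioner adds $\theta$ times row 2 to row 1. It keeps the unit diagonal, changes the weight of $c_0\to c_*$ to $1-\theta$, and creates an arc $c_0\to v_0$ of weight $\theta$. The same count gives $\det(I-x\bar L-y\bar U)=1-\bar G$. Now (8) follows from (6). □

The second lemma says that a real polynomial can be approximated from $\mathcal P$ as soon as it is small near a set determined by the nonnegative points alone.

**Lemma 6** For $w\in W$ let $R_w>|w-1|$. Let $K_w$ consist of the disc $\{z_w(\lambda):R_w\le|\lambda|\le\infty\}$ and finitely many further real points of $V_w$. Suppose that $K=\bigcup_wK_w$ contains $(1,1)$. Put $K_+=K\cap[0,\infty)^2$ and
$$\Omega=\{(x,y)\in\mathbb C^2:\ |x|^i|y|^j\le\|x^iy^j\|_{K_+}\ \text{for all integers } i,j\ge0\}.$$
Then for each bounded open set $N\supset\Omega$ there is a constant $C$ such that every real polynomial $f$ satisfies
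$$\inf_{g\in\mathcal P}\|g-f\|_K\le C\,\|f\|_{N\cap V}.$$

**Proof:** For a real polynomial $f$ let $\nu(f)=\inf_{g\in\mathcal P}\|f+g\|_K$. The functional $\nu$ is sublinear. It satisfies $\nu(f)\le\nu(f+g)$ for $g\in\mathcal P$, and $\nu(fg)\le\nu(f)\nu(g)$ for $f,g\in\mathcal P$.

Put $\nu_{ij}=\nu(x^iy^j)$. Evaluation at $(1,1)$ gives $\nu_{ij}\ge1$, and $\nu_{00}=1$. So the complex series $\sum b_{ij}x^iy^j$ with finite norm $\sum|b_{ij}|\nu_{ij}$ form a commutative unital Banach algebra $\mathcal B$. Polynomials are dense in $\mathcal B$, so its characters are the evaluations at the points of the compact set
$$\Omega_0=\{(x,y):\ |x|^i|y|^j\le\nu_{ij}\ \text{for all }i,j\}.$$
This set contains $(1,1)$. With any point, it contains all points whose coordinates have smaller or equal moduli.

*Step 1. The set $V_w\setminus(\Omega_0\cup K_w)$ is connected.*

Let $O$ be the open set of those $\lambda$ with $|\lambda|<R_w$ for which $\lambda=1-w$ or $z_w(\lambda)\notin\Omega_0$. Start at $\lambda\in O$. Move along the shorter arc of the circle of radius $|\lambda|$ about 0 to the ray from 0 through $1-w$, omitting this move if $w=1$ or $\lambda=0$. Then move straight to $1-w$.

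Along this path, both $|\lambda|/|\lambda+w-1|$ and $1/|\lambda+w-1|$ are nondecreasing, so the path stays in $O$. Thus $O$ is connected. The set in question is the image under $z_w$ of $O$ with finitely many points removed, so it is connected too.

*Step 2. For each bounded open $N\supset\Omega_0\cap K$ there is $C$ such that $\nu(f)\le C\|f\|_{N\cap V}$ for all real $f$.*

By the Hahn-Banach theorem, $\nu(f)$ is the maximum of $s(f)$ over the real linear functionals $s\le\nu$. Fix such an $s$ and extend it complex-linearly. Since $\nu(-x^iy^j)=0$, we have $0\le s(x^iy^j)\le\nu_{ij}$. So $s$ has norm at most 1 on $\mathcal B$.

We also have $|s(f)|\le\|f\|_K$. This is clear for real $f$. For complex $f$, multiply by a unimodular constant so that $s(f)\ge0$, and take real parts of the coefficients. The norm does not increase, because $K$ is invariant under conjugation. By the Riesz representation theorem,
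$$s(f)=\sum_{w\in W}\int f\,d\mu_w,$$
where $\mu_w$ is a complex measure on $K_w$ of total variation at most 1.

Fix $w$ and identify $V_w$ with $\mathbb C$ through $\tau$. Put $E=\Omega_0\cap V_w$, so that $0\in E$. The functional
$$s_w(f)=s(Q_wf)=\int\tau^kf\,d\mu_w$$
on polynomials extends to $\mathcal B$ with a bound independent of $s$. It vanishes on the closed ideal generated by $\ell_w$. In the quotient by this ideal the spectrum of $\tau$ is $E$. Hence $\psi(\zeta)=s_w((\zeta-\tau)^{-1})$ is holomorphic off $E$. Expansion in powers of $1/\zeta$ gives, for large $|\zeta|$,
$$\int\frac{d\mu_w(\tau)}{\zeta-\tau}=\sum_{j=0}^{k-1}\zeta^{-j-1}\int\tau^j\,d\mu_w+\zeta^{-k}\psi(\zeta).\tag{9}$$

The left side is holomorphic off $K_w$, and the right side is holomorphic off $E$. By Step 1 they agree off $E\cup K_w$. Together they define a holomorphic function $\phi$ on $\mathbb C\setminus(E\cap K_w)$. Each side of (9) is locally bounded independently of $s$, and hence so is $\phi$.

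Choose a cycle $\Gamma$ in $(N\cap V_w)\setminus(E\cap K_w)$ that winds once around each point of $E\cap K_w$. For a polynomial $f$,
$$\int f\,d\mu_w=\frac1{2\pi \mathrm i}\oint_\Gamma f(\zeta)\phi(\zeta)\,d\zeta .$$
Indeed, this holds with a large circle in place of $\Gamma$, and Cauchy's theorem allows the change of contour. Summing over $w$ proves Step 2.

*Step 3. $\Omega_0\subset\Omega$.*

Fix $i,j$ and $\delta>0$. Let $h=x^iy^j+\delta(1+x+y)$ and $M=\|h\|_{\Omega_0}$. The polynomial $h^m$ has $O(m^2)$ terms. By the definition of $\Omega_0$ and the monotonicity of $\nu$, each term has modulus at most $\nu(h^m)$ on $\Omega_0$. Step 2 therefore gives
$$M^m\le O(m^2)\,\|h\|_{N\cap V}^m$$
for each bounded open $N\supset\Omega_0\cap K$. Let $m\to\infty$ and then shrink $N$. We find a point $(x,y)\in\Omega_0\cap K$ with $|h(x,y)|=M$.

Since $(|x|,|y|)\in\Omega_0$, we have $M=|h(x,y)|\le h(|x|,|y|)\le M$. Equality in the triangle inequality forces $x,y\ge0$, because $h$ contains the terms $\delta$, $\delta x$ and $\delta y$. Thus $M\le\|h\|_{K_+}$. Letting $\delta\to0$ proves Step 3.

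The lemma follows from Step 3 and from Step 2 applied to $-f$. □

We can now describe the attainable spectral radii.

**Theorem 1** Let $A\in\mathcal M$. There are profiles $r$ and $\bar r$ such that $\rho(L_w)\in J_r(w)$ and $\rho(\bar L_w)\in J_{\bar r}(w)$ for all $w>0$.

**Proof:** Let $r(t)=\rho(tL+U)$. This function is nondecreasing, and $r(t)/t=\rho(L+U/t)$ is nonincreasing and tends to 0 as $t\to\infty$. By Lemmas 1 and 2, $r$ is a profile.

Put $\sigma=\rho(L_w)$, so that $\sigma\ge|w-1|$. For $t>\sigma$, (6) shows that $(t+w-1)/w$ is not an eigenvalue of $tL+U$. Hence $w\,r(t)\ne t+w-1$. The left side is the smaller one for large $t$, and (4) follows by continuity.

If $\lambda$ is an eigenvalue of $L_w$ with $|\lambda|=\sigma$, then (6) and Lemma 1 give
$$\sigma-|w-1|\le|\lambda+w-1|\le w\,\rho(\lambda L+U)\le w\,r(\sigma).$$
This is (5). For $\bar L_w$, apply the same argument to $\bar D^{-1}\bar A$. □

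**Theorem 2** Let $r$ be a profile and $W$ a finite set of positive numbers. For each $w\in W$ let $\sigma_w,\bar\sigma_w\in J_r(w)$. Then for every $\varepsilon>0$ there is $A\in\mathcal M_0$, with exactly one nonzero superdiagonal entry, such that
$$|\rho(L_w)-\sigma_w|<\varepsilon,\qquad|\rho(\bar L_w)-\bar\sigma_w|<\varepsilon\qquad(w\in W).$$

**Proof:** It suffices to obtain errors less than $2\varepsilon$. By Lemma 4(1), we may assume that $1\in W$ and $\sigma_1+\varepsilon<1$, and we have $\sigma_w=\bar\sigma_w$ for $w\le1$. Put
$$\Delta_w=\{z_w(\lambda):\ \sigma_w+\varepsilon\le|\lambda|\le\infty\}.$$
Whenever $\sigma_w-\varepsilon>|w-1|$, define a *test point* $\xi_w=z_w(\lambda_w)$, where
$$\lambda_w=\sigma_w-\varepsilon\quad(w\le1),\qquad\lambda_w=-(\sigma_w-\varepsilon)\quad(w>1).$$
Define $\bar\Delta_w$ and $\bar\xi_w$ from $\bar\sigma_w$ in the same way. Test points have positive coordinates if $w\le1$, and a negative second coordinate if $w>1$.

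We shall find $g_0,g_1\in\mathcal P$ such that the polynomials (7) satisfy
$$\|G\|_{\Delta_w}<1,\qquad\|\bar G\|_{\bar\Delta_w}<1,\qquad G(\xi_w)>1,\qquad\bar G(\bar\xi_w)>1\tag{10}$$
for all the discs and test points.

Let $K$ be the union of all the discs and of the test points with $w>1$. It has the form required in Lemma 6, since $(1,1)=z_1(1)\in\Delta_1$. Let $\Omega$ be the set defined there.

*Step 1. The position of $\Omega$.* The set $K_+$ consists of the points $z_w(t)$ with $\min(\sigma_w,\bar\sigma_w)+\varepsilon\le t\le\infty$. If $c,a$ are as in (3), then (4) gives $cx^ay^{1-a}\le1$ on $K_+$. Hence $c|x|^a|y|^{1-a}\le1$ on $\Omega$, directly for rational $a$ and by continuity for the other $a$. Taking $t_0=|\lambda|$ in (3), we obtain
$$z_w(\lambda)\in\Omega,\quad 0<|\lambda|<\infty\quad\Longrightarrow\quad w\,r(|\lambda|)\le|\lambda+w-1|.$$

On the real segment from $\lambda_w$ (included) to $1-w$ (excluded) we have $|\lambda+w-1|=|\lambda|-|w-1|$. By Lemma 4(2), the image of this segment under $z_w$ misses $\Omega$. The image is a closed half-line in $V_w$ starting at $\xi_w$, and it also misses $\Delta_w$. The same holds for the barred objects. Fix a bounded open set $N\supset\Omega$, invariant under conjugation, whose closure misses all these half-lines.

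*Step 2. The test points with $w>1$.* Let $\delta>0$. For each such $\xi_w$, Step 1 allows us to apply Lemma 3 in $V_w$ to the union of $\Delta_w$ and the closure of $N\cap V_w$. None of $x$, $y$, $1-y$, $\tau$ vanishes at $\xi_w$. So we can choose real polynomials $\phi_w$ such that the sum $f=\sum Q_w\phi_w(\tau)$, taken over these $w$, satisfies
$$|f|<\delta\ \text{ on }(N\cap V)\cup\bigcup_{w\in W}\Delta_w,\qquad xy(1-y)f=2\ \text{ at each }\xi_w\text{ with }w>1.$$
Construct $\bar f$ likewise from the barred objects, and put
$$f_1=(\bar f-f)/\theta,\qquad f_0=(1-y)f-yf_1.$$

Both $f_0$ and $f_1$ are $O(\delta)$ on $N\cap V$. Lemma 6 gives $g_0,g_1\in\mathcal P$ that differ from them by $O(\delta)$ on $K$, with constants independent of $\delta$. By (7),
$$G=xy(1-y)f+O(\delta),\qquad\bar G=xy(1-y)\bar f+O(\delta)\qquad\text{on }K.$$
For small $\delta$, this proves (10) except at the test points with $w\le1$.

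*Step 3. The test points with $w\le1$.* Such a point $\xi=\xi_w=\bar\xi_w$ is positive and lies outside $\Omega$. Hence some positive multiple $h$ of a monomial satisfies $h(\xi)>1>\|h\|_\Omega$. Apply Lemma 6 to $-h^m$, with a neighbourhood of $\Omega$ on which $\sup|h|<1$. We obtain $h_m\in h^m+\mathcal P$ with $\|h_m\|_K\to0$, while $h_m(\xi)\ge h(\xi)^m\to\infty$.

For each of these test points, add such an $h_m$ to $g_0$. For large $m$, the strict inequalities of Step 2 are preserved. At positive points both $G$ and $\bar G$ are at least $xyg_0$, so (10) now holds in full.

*Step 4. The matrix.* Since $G(1,1)<1$, Lemma 5 provides $A=A(g_0,g_1)\in\mathcal M$. By (8) and (10), $\rho(L_w)<\sigma_w+\varepsilon$.

If $\xi_w$ is defined, let $\lambda$ run along the real axis from $\lambda_w$ away from 0. The real function $G(z_w(\lambda))$ starts above 1 and tends to $G(w,0)=0$. It therefore takes the value 1, and (8) gives $\rho(L_w)>\sigma_w-\varepsilon$. If $\xi_w$ is not defined, then $\rho(L_w)\ge|w-1|\ge\sigma_w-\varepsilon$.

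The same reasoning applies to $\bar L_w$. Finally, perturb $A$ into $\mathcal M_0$. □

**Remark 1** By Theorems 1 and 2, for finite $W$ the three sets
$$\{(\rho(L_w))_{w\in W}:A\in\mathcal M_0\},\qquad\{(\rho(\bar L_w))_{w\in W}:A\in\mathcal M_0\},\qquad\bigcup_r\prod_{w\in W}J_r(w)$$
have the same closure. So every non-strict inequality between continuous functions of finitely many radii of one method, valid in all orders, follows from Definition 3.

**Corollary 1** Let $w>1$, $0<\gamma<1$ and $\sigma,\bar\sigma\ge w-1$. There are matrices in $\mathcal M_0$, with one nonzero superdiagonal entry, for which
$$\big(\rho(L_1),\ \rho(\bar L_1),\ \rho(L_w),\ \rho(\bar L_w)\big)$$
is arbitrarily close to $(\gamma,\gamma,\sigma,\bar\sigma)$.

**Proof:** The profile $r(t)=(t+(w-1)\gamma)/w$ has $J_r(1)=\{\gamma\}$ and $J_r(w)=[w-1,\infty)$. Apply Theorem 2. □

In particular, neither inequality in (1) extends to any $w\in(1,2)$, and neither does its reverse. Choosing the best parameter for each method does not restore a comparison.

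**Corollary 2** Let $0<\gamma<1$ and $\sigma,\bar\sigma\in(0,\gamma)$. There are matrices in $\mathcal M_0$ for which
$$\Big(\rho(L_1),\ \rho(\bar L_1),\ \inf_{w>0}\rho(L_w),\ \inf_{w>0}\rho(\bar L_w)\Big)$$
is arbitrarily close to $(\gamma,\gamma,\sigma,\bar\sigma)$.

**Proof:** Choose $w_0$ with $0<w_0-1<\min(\sigma,\bar\sigma)$. Let $a=1/w_0$ and $r(t)=\gamma^{1-a}t^a$. Bernoulli's inequality $w_0t^{1/w_0}\le t+w_0-1$ gives $\beta_{\gamma,a}(w_0)=w_0-1$. So $\sigma,\bar\sigma\in J_r(w_0)$ by Lemma 4(3).

Fix $\varepsilon>0$. For each $v\in[1-\gamma,2]$, apply Theorem 2 with $W=\{1,w_0,v\}$. Take the targets $\sigma,\bar\sigma$ at $w_0$, and take both targets equal to $\max J_r(w)\ge\gamma$ at the other $w\in W$. The resulting matrix $A_v$ satisfies
$$\rho(L_w)>\sigma-\varepsilon,\qquad\rho(\bar L_w)>\bar\sigma-\varepsilon\tag{11}$$
at $w=v$, and hence on a neighbourhood of $v$.

Finitely many of these neighbourhoods cover $[1-\gamma,2]$. Let $A$ be the direct sum of the corresponding $A_v$. Its preconditioner is block diagonal, so each of its radii is the maximum over the blocks. Thus (11) holds on all of $[1-\gamma,2]$, and the radii at 1 and $w_0$ differ from their targets by less than $\varepsilon$. These strict inequalities survive perturbation into $\mathcal M_0$. Outside $[1-\gamma,2]$, (11) follows from Kahan's bound. □

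We turn to lower bounds in terms of the Gauss-Seidel radius. Theorem 3, Corollary 3 and Theorem 4 are stated for $\bar L_w$. They hold for $L_w$ with the same proofs.

**Theorem 3** (1) Let $A\in\mathcal M$ and $\rho(\bar L_1)=\gamma>0$. There is $a\in[0,1)$ such that
$$\rho(\bar L_w)\ge\beta_{\gamma,a}(w)\qquad\text{for all }w>0.$$

(2) Let $0<\gamma<1$ and $0\le a<1$, and let $W$ be a finite set of positive numbers. There are matrices in $\mathcal M_0$ for which $\rho(\bar L_1)$ is arbitrarily close to $\gamma$ and, simultaneously for all $w\in W$, $\rho(\bar L_w)$ is arbitrarily close to $\beta_{\gamma,a}(w)$.

**Proof:** The profile of Theorem 1 satisfies $\bar r(\gamma)=\gamma$. By (3), $\bar r(t)\ge\gamma^{1-a}t^a$ for some $a\in[0,1]$, and $a<1$ because $\bar r(1)<1$. Now (4) gives (1). Part (2) follows from Lemma 4(3) and Theorem 2. □

**Remark 2** On $0<w<2$, the function $\beta_{\gamma,1/2}$ is Young's curve for consistently ordered 2-cyclic matrices with real Jacobi spectrum [8]. Without symmetry every exponent $a$ occurs. For $w>1$, the choice $a=1/w$ brings the bound at $w$ down to $w-1$.

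A large gain over the Gauss-Seidel method can occur only close to divergence.

**Corollary 3** Let $A\in\mathcal M$ and $\rho(\bar L_1)=e^{-\eta}$. If $w\ge1$ and $\rho(\bar L_w)\le e^{-\sqrt\eta}$, then $\rho(\bar L_v)>1$ for all $v>w+9\sqrt\eta$.

**Proof:** Take $a$ from Theorem 3. For any $\omega\ge1$ and any $u$ with $e^u\ge\rho(\bar L_\omega)$,
$$au-\eta\le\log\frac{e^u+\omega-1}{\omega}\le\frac u\omega+\frac{u^2}8.$$
The second inequality is Taylor's theorem, since the middle term has second derivative at most $1/4$.

Suppose that $v>w$ and $\rho(\bar L_v)\le1$, so that $v\le2$. Adding the inequalities for $(\omega,u)=(w,-\sqrt\eta)$ and $(v,\sqrt\eta)$ gives $1/w-1/v\le\frac94\sqrt\eta$. Hence $v-w\le9\sqrt\eta$. □

Theorem 2 gives no bound on the order. For the comparison with the Gauss-Seidel method, the required order can be found up to a constant factor.

**Theorem 4** Let $1<w<2$ and $\kappa=(1+(w-1)^2)/w^2$, so that $\kappa<1$.

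(1) If $A\in\mathcal M$ has order $n$ and $\gamma=\rho(\bar L_1)$, then
$$\rho(\bar L_w)\ge1-w(1-\gamma^n)^{1/n}.$$

(2) For each $m\ge1$ there is $A\in\mathcal M$ of order $6m-2$, with $S\neq 0$, such that
$$\rho(\bar L_w)=w-1,\qquad\rho(\bar L_1)\ge1-\kappa^m.$$

(3) Fix $\sigma\in(w-1,1)$. The least order of a matrix in $\mathcal M_0$ with $\rho(\bar L_w)\le\sigma$ and $\rho(\bar L_1)\ge1-\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

**Proof:** (1) The matrix $\bar L_1$ is nonnegative. For $t>\gamma$ and any principal submatrix $T$ of it,
$$\log\det(I-T/t)=-\sum_{j\ge1}\frac{\operatorname{tr}T^j}{jt^j}\le0.$$
The derivative of $\det(tI-\bar L_1)$ is the sum of the principal minors of order $n-1$, so it is at most $nt^{n-1}$. Integration from $\gamma$ to 1 gives $\det(I-\bar L_1)\le1-\gamma^n$.

We may assume that $\rho(\bar L_w)<1$. Then (6), applied to $\bar D^{-1}\bar A$ with $\lambda=1$, gives
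$$(1-\rho(\bar L_w))^n\le\det(I-\bar L_w)=w^n\det(I-\bar L_1)\le w^n(1-\gamma^n).$$

(2) Put $p=1/w$, $q=1-p$ and
$$h=p^2x^2+q^2y^2,\qquad g=2pq\,(1+h+\dots+h^{m-1}).\tag{12}$$
On $V_w$ we have $px+qy=1$. Hence $2pqxy=1-h$ there, and
$$xyg=1-h^m\ \text{ on }V_w,\qquad h(z_w(\lambda))=\frac{\lambda^2+(w-1)^2}{(\lambda+w-1)^2}.\tag{13}$$
Take $A=A(g,0)$ with $d=2m-2$. Then $\bar G=G=xyg$ and $G(1,1)=1-\kappa^m<1$. By (8),
$$\det(\lambda I-\bar L_w)=(\lambda+w-1)^{4m-2}\big(\lambda^2+(w-1)^2\big)^m,$$
so $\rho(\bar L_w)=w-1$.

For $0<\lambda\le1$ we have $\bar G(z_1(\lambda))=\bar G(1,1/\lambda)\ge(1-\kappa^m)/\lambda$, with equality at $\lambda=1$. Thus $\bar G(z_1(\lambda))=1$ for some $\lambda\in[1-\kappa^m,1)$, and this $\lambda$ is an eigenvalue of $\bar L_1$.

(3) By (1), such a matrix satisfies $(1-\sigma)^n\le w^nn\varepsilon\le(2w)^n\varepsilon$, which gives the lower bound on $n$. For the upper bound, take the least $m$ with $\kappa^m<\varepsilon$ in (2) and perturb into $\mathcal M_0$. □

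## 4 Numerical example

Take $\theta=1$ and $w=3/2$, so that $p=2/3$, $q=1/3$ and $\kappa=5/9$. Let $g$ and $h$ be given by (12). All values below follow from (8) and (13), without any numerical eigenvalue computation.

First let $A=A(g/2,g/2)$. Then $\bar G=xyg$, so the calculation in Theorem 4(2) applies. Table 1 lists the results. The last column is the lower bound that (2) imposes on every SOR radius of a symmetric irreducible matrix in $\mathcal M$ with the same Gauss-Seidel radius.

| $m$ | $n$ | $1-\rho(\bar L_1)$ | $\rho(\bar L_{3/2})$ | Symmetric case |
|---|---|---|---|---|
| 10 | 58 | $<2.9\times10^{-3}$ | $0.5$ | $>0.85$ |
| 20 | 118 | $<7.9\times10^{-6}$ | $0.5$ | $>0.992$ |
| 40 | 238 | $<6.2\times10^{-11}$ | $0.5$ | $>0.99997$ |

Table 1. Illustration of Theorem 4 with $w=3/2$

The preconditioner is essential here. On $V_w$ we have $G=(1-h^m)(1+y)/2$. At $z_w(0.99)$ we have $(1+y)/2=299/298$ and $h<5/9$, so $G>1$ there for $m\ge10$. Hence $\rho(L_{3/2})>0.99$ in every row of the table.

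For the opposite effect, let $m=6$ and $A=A(pxg,\,qg)$, which has order 37. On $V_w$,
$$G=1-h^6,\qquad\bar G=(1-h^6)\Big(1+\frac{1-y}{3}\Big).$$
Thus $\rho(L_{3/2})=1/2$. On the other hand,
$$\bar G(z_w(2))=\frac{17}{15}\Big(1-\Big(\frac{17}{25}\Big)^6\Big)>1.02,$$
so $\rho(\bar L_{3/2})>2$. Eliminating the single entry $a_{12}$ turns an iteration that attains Kahan's bound into a divergent one.

Both examples can be perturbed into $\mathcal M_0$ with arbitrarily small changes in the radii.

## 5 Conclusion

For L-matrices with nonnegative inverse and unrestricted order, Definition 3 describes, up to closure, all possible radii of either SOR method at finitely many parameters. The range $0<w\le1$ in the comparison theorems of [1] cannot be enlarged. Beyond it, the plain and preconditioned radii are independent, and the gain over the Gauss-Seidel method can be exponential in the order.

These results concern spectral radii, and so they do not describe the transient behaviour of the iterations. We have not determined the attainable radii for a fixed order, or on a whole interval of parameters.
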